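# Distributed Nash Equilibrium Seeking over Digital Channels: The Logarithmic Overhead of Time-Invariant Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Jiang, Wang, Liu and Ding proposed a distributed Nash equilibrium (NE) seeking algorithm, PBA-TEQ, that transmits a $D$-dimensional estimate with logarithmically many bits per round. Their greedy quantizer spends $\log_2 D$ bits on naming a coordinate. This paper asks whether a quantizer with a fixed codebook can turn those bits into speed.

Let the scaling shrink by a factor $\gamma$ per round, and let the scaled input move by at most $\nu$ per round. Put $h=D(\ln(1/\gamma)+\nu)$ and $s=D\nu/h$. For $2\le h\le\sqrt D$, we prove that the least bit rate with which a time-invariant quantizer keeps the scaled error in the Euclidean unit ball is
$$\log_2\!\big(D+e^h(1+sD)\big)\pm\mathcal O(\log h).$$
Thus the whole logarithm is an overhead when $s$ is of order one, and each halving of $s$ recovers one bit until the dimension or volume bound is reached. The converse holds in every norm and for encoders with memory. The construction encodes values in the order of the messages.

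For PBA-TEQ with a fixed graph, fixed game constants and a dimension-free prefactor, the best convergence exponent with $N$ fixed codewords has order $\ln(N/D)/D$ when $2D\le N\le De^{\sqrt D}$. For sufficiently weakly coupled games, a quantized best-response iteration recovers the index bits.

## 1 Introduction

Network games model power allocation, demand response and multi-robot coordination. Each agent controls one block of the decision vector, while its cost depends on all blocks. Without a coordinator, the agents must reach an NE by exchanging messages with their neighbors.

A standard approach lets each of the $n$ agents keep an estimate of all $D=nd$ decision variables and combine consensus with gradient play [2,3]. Over digital channels, the agent quantizes the difference between its estimate and the copy held by its neighbors, after dividing by a geometrically decaying scale. This device is familiar from quantized consensus [4], and quantized NE seeking is studied in [5]. Ren et al. [1] use the device in their Passivity-Based NE seeking Algorithm with Time-varying scaling Error state Quantization (PBA-TEQ). Their sufficient condition for linear convergence asks for $\log_2\mathcal O(D)$ value bits with a scalarization quantizer or a greedy quantizer.

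These two quantizers differ in one important respect. The scalarization quantizer reads its direction from the clock. The greedy quantizer has a fixed codebook, so it must also transmit an index.

Two lower bounds are known for fixed codebooks. At least $D+1$ codewords are needed to move in every direction [6]. The volume argument behind data-rate theorems gives a bound that is exponential in the required speed [7,8]. A quantizer that contracts a Euclidean ball in every round pays roughly the *product* of the two bounds, as is known from sphere coverings [9,10]. For a motionless input, the problem is whether a self-similar set has interior. In that setting, $D+1$ codewords suffice when $\gamma\ge D/(D+1)$ [11], and almost every codebook with more than $\gamma^{-2D}$ codewords suffices when $\gamma<1/2$ [12].

These results do not tell whether the product is forced by the fixed codebook or only by the choice of a ball as the invariant set. They also do not tell how the answer depends on the motion of the input, which is always present in NE seeking. To our knowledge, this question has not been studied.

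The contributions are as follows.

- For $2\le h\le\sqrt D$, we determine the least size of a fixed codebook up to a factor polynomial in $h$ (Theorems 1 and 2). At logarithmic bit rates, the uncertainty is $\mathcal O(\log\log D)$ bits. The answer moves from the product of the two classical bounds to their maximum as the input slows down.
- We give upper and lower bounds on the convergence exponent of PBA-TEQ. They match up to constants for a fixed graph, fixed game constants and a dimension-free prefactor (Theorem 3). We also show that weak strategic coupling makes the index bits usable (Theorem 4).

Several tools come from other areas. The use of timing to carry information is familiar from event-triggered control [13]. Here every round has the same bit budget, so timing adds no channel capacity. No and Weissman [14] exploit the index of the largest coordinate through rotations that change in every round. Counting subspaces is standard in sparse approximation [15]. Our matching argument follows the analysis of multiple-choice hashing [16], and the use of Kashin representations in quantization follows [17].

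**Notation.** Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm. Its closed unit ball is $\mathbb B$, and sums of sets are Minkowski sums. The letters $C,C_1,c_0,h_0$ denote positive absolute constants. We set $\mathrm{sign}(0)=1$ and $\chi=\ln(1/\gamma)$.

## 2 Problem Formulation

### 2.1 Game Model

Agent $i\in\{1,\dots,n\}$, where $n\ge2$, chooses $x_i\in\mathbb R^d$ and has a $C^2$ cost $f_i:\mathbb R^D\to\mathbb R$, with $D=nd$. For $x\in\mathbb R^D$ and $y=[x^1;\dots;x^n]\in\mathbb R^{nD}$, define
$$H(x)=[\nabla_1f_1(x);\dots;\nabla_nf_n(x)],\qquad \mathcal H(y)=[\nabla_1f_1(x^1);\dots;\nabla_nf_n(x^n)].$$

**Assumption 1.** $H$ is $\mu$-strongly monotone for some $\mu>0$.

**Assumption 2.** $\mathcal H$ is $L$-Lipschitz, with $L\ge\mu$.

The game then has a unique NE $x^*$, and $H(x^*)=0$.

### 2.2 Distributed Nash Equilibrium Seeking

**Assumption 3.** The communication graph is fixed, undirected and connected.

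Let $\mathbf L$ be its Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Let $\mathbb N_i$ be the set of neighbors of $i$, and let $T_i$ embed $\mathbb R^d$ as the $i$-th block of $\mathbb R^D$. With the gain $\kappa_0$ of [1] absorbed into the quantizer $Q$, PBA-TEQ reads
$$
\begin{aligned}
q^i(t)&=Q\Big(\frac{x^i(t)-\sigma^i(t)}{g_t},\,t\Big),\qquad g_t=g_0\gamma^t,\\
\sigma^i(t+1)&=\sigma^i(t)+g_tq^i(t),\\
x^i(t+1)&=x^i(t)-\alpha\sum_j\mathbf L_{ij}\sigma^j(t)-\eta T_i\nabla_if_i(x^i(t)),
\end{aligned}\tag{1}
$$
with $x^i(0)=\sigma^i(0)=0$. Only $q^i(t)$ is transmitted.

### 2.3 Problem of Interest

The first two lines of (1) must keep $\sigma^i$ close to the moving estimate $x^i$ while the scale decays. How many bits does this take with a fixed codebook, and how many of those bits contribute to the speed of convergence?

## 3 Communication Quantization

**Definition 1.** A quantizer uses $b$ bits if $Q(\cdot,t)$ takes at most $2^b$ values for each $t$. It is *time-invariant* if it does not depend on $t$. Its values then form its *codebook*.

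The $m$-bit greedy quantizer of [1] keeps the largest coordinate and rounds it to one of $2^m$ levels. It is time-invariant and has $2^mD$ codewords.

Drop the agent index, and put $v(t)=(x(t)-\sigma(t))/g_t$ and $w(t)=(x(t+1)-x(t))/g_t$. Then
$$v(t+1)=\gamma^{-1}\big(v(t)-q(t)+w(t)\big),\qquad v(0)=0.\tag{2}$$
An *encoder* chooses $q(t)$ as any function of $t$ and $w(0),\dots,w(t-1)$. A quantizer is the special case $q(t)=Q(v(t),t)$.

**Definition 2.** Let $0<\gamma\le1$ and $\nu>0$. An encoder is **$(\gamma,\nu)$-tracking** if $\|v(t)\|\le1$ for all $t$ whenever $\|w(t)\|\le\nu$ for all $t$. The *load* and the *drift share* are
$$h=D(\chi+\nu),\qquad s=\frac{\nu}{\chi+\nu}.$$
We write $N^*(D,\gamma,\nu)$ for the least number of codewords of a time-invariant $(\gamma,\nu)$-tracking quantizer.

**Remark 1.** The convergence analysis in [1] rests on keeping the scaled error in a fixed ball. Definition 2 isolates that property and does not prescribe a Lyapunov function.

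**Lemma 1.** If a $(\gamma,\nu)$-tracking encoder takes its value at time $t$ in a finite set $\mathcal C_t$, then so does some $(\gamma,\nu)$-tracking quantizer. If $\mathcal C_t$ does not depend on $t$, this quantizer can be chosen time-invariant.

The next lemma collects three baseline constructions, all obtained from known tools.

**Lemma 2.**

(a) The one-bit greedy quantizer with levels $\pm1/(2\sqrt D)$ is $(\gamma,\nu)$-tracking whenever $h\le3/8$.

(b) For $2\le\bar h\le\sqrt D$, some time-invariant quantizer with at most $C_1\bar hDe^{\bar h}$ codewords is $(\gamma,\nu)$-tracking whenever $h\le\bar h$.

(c) For an integer $1\le b\le D$ and $h\le c_0b$, there is a time-varying $(\gamma,\nu)$-tracking quantizer that uses $b$ bits.

Lemmas 1 and 2 are proved in Appendix A.

To improve on (b), observe that the decoder multiplies the message of round $t$ by $\gamma^t$. The round in which a coordinate is named therefore determines the amount that it receives. The difficulty is that all coordinates may ask for the same round. We give each coordinate a short private list of levels, chosen so that a collision-free schedule exists for every input. Each message also carries the signs of a block of other coordinates, and its index serves to locate that block.

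**Lemma 3 (timing code).** Let $h\ge h_0$ and $\Gamma$ be real numbers with
$$h/2\le D\chi\le h,\qquad h^6\le\Gamma\le\min\{D,e^h\}.$$
There is an encoder with a fixed codebook of at most $Ch^8De^h/\Gamma$ codewords that has the following property. If $x(0)=\sigma(0)=0$ and
$$\|x(t_2)-x(t_1)\|\le4g_{t_1}/\Gamma\qquad(0\le t_1\le t_2\le t),\tag{3}$$
then $\|x(t)-\sigma(t)\|\le g_t$.

The proof is in Appendix B.

## 4 Main Results

### 4.1 Provable Bit Rates for Time-Invariant Quantizers

We begin with the converse.

**Theorem 1.** Let Definition 2 be read in an arbitrary norm on $\mathbb R^D$, and let $2\le h\le\sqrt D$. Consider any $(\gamma,\nu)$-tracking encoder.

(i) If all its outputs lie on $N$ fixed lines through the origin, then
$$N\ge\frac{sDe^h}{3200\,h^4}.$$

(ii) If all its outputs lie in a fixed set of $N$ points, then also $N\ge\max\{D+1,\ e^{h-1/2}\}$.

Part (i) allows the amplitude along each line to be an arbitrary real number. It therefore covers unquantized greedy sparsifiers too. In the Euclidean norm, Theorem 1 is sharp up to powers of $h$.

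**Theorem 2.** Let $2\le h\le\sqrt D$ and $\Phi=D+e^h(1+sD)$. Then
$$\frac{\Phi}{Ch^4}\le N^*(D,\gamma,\nu)\le Ch^8\,\Phi .$$

Both theorems are proved in Appendix C. Table 1 shows the case $h=\ln D$, in which each of the two classical bounds gives about $\log_2D$ bits.

**Table 1.** Least bit rate of a time-invariant quantizer at load $h=\ln D$, up to $\mathcal O(\log\log D)$.

| Drift share | $s\ge1/2$ | $s=D^{-a}$, $0<a<1$ | $s\le1/D$ |
|---|---|---|---|
| Bit rate | $2\log_2D$ | $(2-a)\log_2D$ | $\log_2D$ |

**Remark 2.** Take $\gamma=1$ and $\nu=h/D$ in Theorem 1, with $2\le h\le\sqrt D$. It follows that covering any symmetric convex body $K\subset\mathbb R^D$ by translates of $(1-h/D)K$ takes at least $De^h/(3200h^4)$ translates. Hence a one-step contraction of a norm ball cannot avoid the overhead, whichever norm is used.

### 4.2 Convergence Analysis for PBA-TEQ

Fix the graph and the constants $\mu$ and $L$. A quantizer together with parameters $\alpha,\eta,g_0,\gamma$ *attains* $(M,\gamma)$ if the iterates of (1) satisfy
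$$\|x^i(t)-x^*\|\le M\gamma^t\qquad\text{for all }i,t$$
in every game that satisfies Assumptions 1 and 2 and has $\|x^*\|\le1$. Any other known bound on $\|x^*\|$ is handled by rescaling.

**Theorem 3.** Let Assumption 3 hold. There are $c,M_0>0$, depending only on the graph, $\mu$ and $L$, such that the following statements hold for every $d$.

(i) If $2D\le N\le De^{\sqrt D}$, some time-invariant quantizer with at most $N$ codewords attains $(M_0,\gamma)$ with
$$\ln(1/\gamma)\ge c\,\ln(N/D)/D.$$
For $N=2D$, the one-bit greedy quantizer does so.

(ii) For each integer $1\le b\le D$, some time-varying $b$-bit quantizer attains $(M_0,\gamma)$ with $\ln(1/\gamma)\ge c\,b/D$.

(iii) Let $d\ge4$ and $N\ge D$. If all values of a quantizer lie on $N$ fixed lines through the origin and it attains $(M,\gamma)$, then
$$\ln(1/\gamma)\le 8n\,\ln(220MN/D)/D.$$

The proof is in Appendix D.

For a fixed graph and a prefactor independent of $d$, a time-invariant quantizer with $\log_2\mathcal O(D)$ bits thus gives no better order of exponent than a time-varying quantizer with one bit. Part (iii) also applies to the greedy quantizer with $N=D$, whatever its number of value bits. In this sense, one value bit is already order-optimal for that quantizer.

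### 4.3 Recovering the Index Bits in Weakly Coupled Games

The tuning behind Theorem 3 has $s\ge1/2$. The other end of the trade-off appears when the agents react only slightly to one another. Suppose that the best responses $B_i(x)=\arg\min_zf_i(z,x_{-i})$ satisfy
$$\|B_i(x)-B_i(x')\|\le\theta\max_{j\in\mathbb N_i}\|x_j-x_j'\|.\tag{4}$$
Let agent $i$ transmit its own action with the encoder of Lemma 3 in dimension $d$. Denote the decoded action by $\sigma_i(t)$, and let the agent update
$$x_i(t+1)=B_i(\sigma_1(t),\dots,\sigma_n(t)),\qquad x_i(0)=0.\tag{5}$$
By (4), this update uses only the decoded actions of its neighbors.

**Theorem 4.** Let Assumption 1 and (4) hold, and let $\max_i\|x_i^*\|\le\theta g_0$. Suppose that $h=d\ln(1/\gamma)\ge h_0$ and $\min\{1/\theta,d,e^h\}\ge h^6$. Then, with a fixed codebook of at most
$$Ch^8\big(d+e^h(1+\theta d)\big)$$
codewords, iteration (5) satisfies $\|x_i(t)-x_i^*\|\le2\theta g_0\gamma^t$ for all $i$ and $t$.

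The proof is in Appendix E. For example, let $\theta\le1/d$ with $d$ large. Then $\log_2d+\mathcal O(\log\log d)$ bits per round give $\gamma=d^{-1/d}$. The volume bound for transmitting a point of $\mathbb R^d$ at this rate is $\log_2d$ bits per round.

## 5 Conclusion

For $2\le h\le\sqrt D$, we determined the least bit rate of a time-invariant quantizer under geometric scaling, up to $\mathcal O(\log h)$ bits. Above the floor of $\log_2D$ bits, its overhead over the volume bound is $\log_2(1+sD)$. With a fixed graph and a dimension-free prefactor, PBA-TEQ pays the whole logarithm, whereas weakly coupled games allow it to be recovered.

The constants in the timing code are large, and we make no claim about its performance in moderate dimensions. The exact power of $h$ in Theorem 2 and the sharp dependence on the graph in Theorem 3 remain open.

# Appendices

## A Proofs of Lemmas 1 and 2

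We use two published results.

**Fact 1** ([9], Corollary 1.2). For $k\ge3$ and $0<\phi\le\arccos(1/\sqrt{k+1})$, the sphere $S^k$ can be covered by at most
$$C\,k^{3/2}\cos\phi\,(\sin\phi)^{-k}\ln(1+k\cos^2\phi)$$
caps of angular radius $\phi$.

**Fact 2** (dual form of the Garnaev–Gluskin theorem [18]; see also [17]). Let $D'>D$ and $\varrho=D'/(D'-D)$. There is a linear map $U:\mathbb R^{D'}\to\mathbb R^D$ of operator norm one such that every $z\in\mathbb R^D$ equals $Ua$ for some $a$ with
$$\|a\|_\infty\le K\|z\|/\sqrt{D'},\qquad K=C\sqrt{\varrho\ln(e\varrho)}\ge1.$$

*Proof of Lemma 1.* Let $\Omega_t$ be the closure of the set of states that the encoder can reach at time $t$. Then $\Omega_t\subset\mathbb B$. For $q\in\mathcal C_t$, the set
$$F_{t,q}=\{v:\gamma^{-1}(v-q+\nu\mathbb B)\subset\Omega_{t+1}\}$$
is closed. These finitely many sets cover the reachable states, and hence they cover $\Omega_t$.

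Order $\mathcal C_t$. Let $Q(v,t)$ be the first $q$ with $v\in F_{t,q}$, or the first codeword if there is none. By induction, this quantizer keeps $v(t)\in\Omega_t$. For a fixed codebook, replace every $\Omega_t$ by the closure of the set of states reachable at any time. ∎

*Proof of Lemma 2.* Since $\gamma-\nu\ge1-h/D$, a quantizer is tracking if $\|v-Q(v)\|\le1-h/D$ on $\mathbb B$. Write $r=\|v\|\le1$.

(a) We have $\|v\|_\infty\ge r/\sqrt D$, so
$$\|v-Q(v)\|^2\le r^2-\frac rD+\frac1{4D}\le1-\frac3{4D}\le\Big(1-\frac3{8D}\Big)^2.$$
The middle inequality follows from convexity in $r\in[0,1]$.

(b) Let $\sin\phi=1-\bar h/D\ge1/2$. Then $1/D\le\cos^2\phi\le2\bar h/D$ and $(\sin\phi)^{-D}\le e^{\bar h+1}$. Fact 1 gives a covering of $S^{D-1}$ by $\mathcal O(\bar hDe^{\bar h})$ caps.

Put $Q(v)=0$ if $r\le\sin\phi$. Otherwise put $Q(v)=z\cos\phi$, where $z$ is the center of a cap containing $v/r$. In the second case,
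$$\|v-Q(v)\|^2\le r^2+(1-2r)\cos^2\phi.$$
The right side is convex in $r$ and is at most $\sin^2\phi$ at both $r=\sin\phi$ and $r=1$.

(c) Take $g_0=1$ and apply Fact 2 with $D'=2D$ to each increment of $x$. This gives, causally, vectors $a(t)$ with
$$a(0)=0,\qquad x(t)=Ua(t)/\sqrt{D'},\qquad\|a(t+1)-a(t)\|_\infty\le K\nu\gamma^t.$$
Split the $D'$ coordinates into $P=\lceil2D/b\rceil\le3D/b$ groups of size at most $b$. Start from $\tilde\sigma=0$. In round $t$, add $\frac12\gamma^t\,\mathrm{sign}(a_j(t)-\tilde\sigma_j(t))$ to each coordinate $j$ in group $t\bmod P$. Put $\sigma=U\tilde\sigma/\sqrt{D'}$.

With $c_0=1/(6K)$ we have $\frac12+K\nu P\le1-\chi P\le\gamma^P$. A coordinate therefore has error at most $\gamma^P$ until its first update. If its error is at most $\gamma^t$ at an update in round $t$, then it is at most $\gamma^{t+P}$ at times $t+1,\dots,t+P$. Hence
$$\|x(t)-\sigma(t)\|\le\|a(t)-\tilde\sigma(t)\|_\infty\le\gamma^t$$
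for all $t$. Lemma 1 completes the proof. ∎

## B Proof of Lemma 3

Take $g_0=1$, and let $h_0$ be sufficiently large. We may assume that (3) holds at all times, because freezing the input after time $t$ preserves (3) and does not change $\sigma(t)$.

**Step 1: parameters.** Put $R=\Gamma/h^3$. Then $h^3\le R\le e^h$ and $\chi R\le1$. Define
$$\tau=\Big\lceil\frac1{\chi R}\Big\rceil,\quad W=\Big\lfloor\frac1{h\chi\tau}\Big\rfloor,\quad\ell=W\tau,\quad\omega=\chi\ell,\quad p=\lfloor(1-1/h)W\rfloor.$$
These numbers satisfy
$$\frac1R\le\chi\tau\le\frac2R,\qquad h\le W\le R,\qquad\frac1{2h}\le\omega\le\frac1h,\qquad p\ge\Big(1-\frac2h\Big)W.\tag{6}$$
*Epoch* $j\ge0$ consists of the rounds $j\ell,\dots,j\ell+\ell-1$. Note that $\gamma^{j\ell}=e^{-\omega j}$.

**Step 2: passage to the maximum norm.** Apply Fact 2 with $D'=D+\lceil D/h\rceil$. Then $\varrho\le h+1$, so $64K\le h^2$. Also $\chi D'\le h+2$.

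Represent each increment $x((j+1)\ell)-x(j\ell)$ by Fact 2. This gives vectors $a(j)$, known at time $j\ell$, with $a(0)=0$ and
$$x(j\ell)=\frac{Ua(j)}{4\sqrt{D'}},\qquad\|a(j+1)-a(j)\|_\infty\le\frac{16K}{\Gamma}e^{-\omega j}.$$
Since $1-e^{-\omega}\ge1/(4h)$, summation yields
$$\|a(j')-a(j)\|_\infty\le\frac{64Kh}{\Gamma}e^{-\omega j}\le\frac{e^{-\omega j}}R\qquad(j'\ge j).\tag{7}$$
We construct a codebook and a decoder state $\tilde\sigma$ in the lifted space. Their images under $U/(4\sqrt{D'})$ are the actual codebook and $\sigma$.

**Step 3: collision-free lists.** Let $J=\lceil h\ln(4W^3)\rceil=\mathcal O(h^2)$. We claim that there are sets $\Theta_1,\dots,\Theta_p\subset\mathbb Z_W$, each of size at most $J$, with the following property.

> For all integers $m_1,\dots,m_p$, there are distinct $t_1,\dots,t_p\in\{0,\dots,W-1\}$ with $(m_i-t_i)\bmod W\in\Theta_i$ for every $i$.

Form each $\Theta_i$ from $J$ independent uniform samples. Suppose that the property fails. By Hall's theorem, there are a set $I$ of $u\ge1$ indices, residues $(m_i)_{i\in I}$, and a set of $u$ residues that contains $m_i-\Theta_i$ for every $i\in I$.

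For each $u$, there are at most $W^{3u}$ such choices. Each occurs with probability $(u/W)^{uJ}\le e^{-uJ/h}$, because $u\le p$. The failure probability is therefore at most $\sum_{u\ge1}4^{-u}<1$. Fix sets with the stated property.

**Step 4: the codebook.** A *label* is a pair $(i,r)$ with $1\le i\le p$ and $0\le r<\tau$. Put
$$E_1=\Big\lfloor\frac{\ln(R/3)}\omega\Big\rfloor,\qquad E_2=\Big\lfloor\frac{\ln2}\omega\Big\rfloor-2,\qquad k=\Big\lceil\frac{h-\ln R+20}{\ln2}\Big\rceil\le2h.$$
Create $E_1$ *timed groups*, each with one coordinate per label. Create also $E_2$ *sign groups*, each with $k$ coordinates per label. All groups are disjoint. By (6), their total number of coordinates satisfies
$$
\begin{aligned}
\chi\,p\tau(E_1+kE_2)&\ge(1-2/h)\big(\ln R-2+k(\ln2-3/h)\big)\\
&\ge(1-2/h)(h+12)\ge h+2\ge\chi D'.
\end{aligned}
$$
The groups therefore accommodate all $D'$ coordinates. Any surplus coordinates have input zero and are mapped to zero by $U$.

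Let $S=\lceil\ln R/(\chi\tau)\rceil$. The *levels* of the label $(i,r)$ are the numbers
$$\pm\gamma^{\tau m-r},\qquad m\in\mathbb Z,\quad-W<m\le S,\quad m\bmod W\in\Theta_i.$$
Since $S/W\le2h^2+1$, each label has at most $2J(2h^2+3)=\mathcal O(h^4)$ levels.

A nonzero codeword is specified by a label, a timed group, a sign group, a level of that label, and $k$ signs. It places the level on the label's coordinate in the timed group. It places $\pm\frac12$ on the label's $k$ coordinates in the sign group, and it is zero elsewhere. We also include the zero codeword.

We have $p\tau E_1\le(\ln R)/\chi\le2D$, $E_2\le2h$ and $2^k=\mathcal O(e^h/R)$. The number of codewords is thus
$$\mathcal O(h^5De^h/R)=\mathcal O(h^8De^h/\Gamma).$$

**Step 5: the encoder.** Epoch $j$ serves timed group $j\bmod E_1$ and sign group $j\bmod E_2$. At its start, the encoder computes
$$z=e^{\omega j}\big(a(j)-\tilde\sigma(j\ell)\big).$$
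Step 6 shows inductively that $\|z\|_\infty\le1$.

For each label $(i,r)$, round the entry of $z$ on its timed coordinate to the nearest number $\pm\gamma^{\tau m_{i,r}}$ with $0\le m_{i,r}\le S$. The rounding error is at most $\delta_1=2/R$, because $1-\gamma^\tau\le2/R$ and $\gamma^{\tau S}\le1/R$.

For each $r$, Step 3 applied to $m_{1,r},\dots,m_{p,r}$ gives distinct $t_{1,r},\dots,t_{p,r}$. In round $j\ell+r+\tau t_{i,r}$, send the codeword with label $(i,r)$, the two groups being served, the level
$$\pm\gamma^{\tau(m_{i,r}-t_{i,r})-r},$$
and the signs of the corresponding $k$ entries of $z$. Different labels use different rounds. Send zero in the remaining rounds.

The timed coordinate then receives exactly $\pm e^{-\omega j}\gamma^{\tau m_{i,r}}$. Its error relative to $a(j)$ becomes at most $\delta_1e^{-\omega j}$.

Each sign coordinate receives an increment of the correct sign, with magnitude between $\frac12e^{-\omega(j+1)}$ and $\frac12e^{-\omega j}$. Its error becomes at most $\delta_2e^{-\omega j}$, where $\delta_2=(1+\omega)/2$.

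**Step 6: the error.** The choices of $E_1$ and $E_2$, together with $1/R\le\omega/2$, give
$$\delta_1+\frac1R\le e^{-\omega E_1},\qquad\delta_2+\frac1R\le\frac{1+2\omega}2\le e^{-\omega E_2}.\tag{8}$$
We claim that
$$\|a(j)-\tilde\sigma(t)\|_\infty\le e^{-\omega j}\qquad\text{for every }t\text{ in epoch }j.\tag{9}$$

Consider a coordinate with period $E$ and precision $\delta$, so that $(E,\delta)$ is $(E_1,\delta_1)$ or $(E_2,\delta_2)$. Its first update occurs before epoch $E$. Until that update, its error is at most $1/R\le e^{-\omega E}$ by (7).

Suppose that it is updated in epoch $j$. Its next update occurs in epoch $j+E$. Until then, its error relative to $a(j')$, for $j\le j'\le j+E$, is at most
$$(\delta+1/R)e^{-\omega j}\le e^{-\omega(j+E)}\le e^{-\omega j'},$$
by (7) and (8). This proves (9) by induction, including the bound on $z$ used in Step 5.

Finally, for $t$ in epoch $j$, (3) and (9) give
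$$\|x(t)-\sigma(t)\|\le\Big(\frac4\Gamma+\frac14\Big)e^{-\omega j}\le\frac12e^{\omega}\gamma^t\le\gamma^t.\qquad∎$$

## C Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Here $\mathbb B$ is the unit ball of the given norm. Let $\Omega\subset\mathbb B$ be the closure of the set of states reachable at any time. It has positive volume, because the states reachable at time one fill a ball. By the Brunn–Minkowski inequality, every nonempty compact set $A\subset a\mathbb B$ satisfies
$$\mathrm{vol}(A+r\mathbb B)\ge(1+r/a)^D\,\mathrm{vol}(A)\qquad(r\ge0).\tag{10}$$

Suppose that some $z\ne0$ satisfies $z^\top q\le0$ for all outputs $q$. A constant input with $z^\top w>0$ then gives $z^\top v(t)\ge t\,z^\top w$ in (2), which is impossible. Hence the outputs span $\mathbb R^D$, and there are at least $D+1$ of them.

For (ii), let $\mathcal C$ be the set of outputs. Equation (2) gives $\Omega+\nu\mathbb B\subset\mathcal C+\gamma\Omega$. By (10),
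$$N\ge\gamma^{-D}(1+\nu)^D\ge e^{h-D\nu^2/2}\ge e^{h-1/2}.$$

For (i), put
$$T=\lfloor D/h^2\rfloor,\qquad\rho=\nu\sum_{t<T}\gamma^t,\qquad\epsilon=\rho\gamma^T/h.$$
Then $D/(2h^2)\le T\le D\le N$ and $(\chi+\nu)T\le1/h$. Consequently,
$$\gamma^T\ge1-\frac1h,\qquad\Big(1-\frac1h\Big)\nu T\le\rho\le\frac1h,\qquad\frac{\nu T}{4h}\le\epsilon\le1.$$

Continue a history that leads to a state $v$ with the constant input $w=\nu u$, where $u\in\mathbb B$, for $T$ rounds. If the outputs are $q_0,\dots,q_{T-1}$ and the final state is $v'$, then
$$v+\rho u=\sum_{t<T}\gamma^tq_t+\gamma^Tv'.\tag{11}$$
The sum in (11) has norm at most $5/2$ and lies in the span of $T$ of the lines.

In each such span, the ball of radius $5/2$ has an $\epsilon$-net of size at most $(1+5/\epsilon)^T$. The union $\mathcal N$ of these nets satisfies
$$|\mathcal N|\le\binom NT\Big(\frac6\epsilon\Big)^T\le\Big(\frac{24e\,hN}{\nu T^2}\Big)^T.\tag{12}$$

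To absorb the error of the net, we thicken the reachable set. Let $A=\Omega+(\rho/h)\mathbb B$, so that $A\subset(1+\rho/h)\mathbb B$. Equation (11), after taking closures, gives
$$A+\rho(1-1/h)\mathbb B=\Omega+\rho\mathbb B\subset\mathcal N+\gamma^T\Omega+\epsilon\mathbb B=\mathcal N+\gamma^TA.$$
Comparing volumes by (10), we obtain
$$|\mathcal N|\ge\gamma^{-TD}\Big(\frac{1+\rho}{1+\rho/h}\Big)^D.$$
Moreover,
$$\ln\frac{1+\rho}{1+\rho/h}\ge\rho\Big(1-\frac\rho2-\frac1h\Big)\ge\nu T\Big(1-\frac5{2h}\Big).$$
Since $D\nu\le h$, it follows that $\ln|\mathcal N|\ge T(h-5/2)$. Combining this with (12) and $D\nu=sh$ yields
$$N\ge\frac{e^{h-7/2}\,\nu T^2}{24h}\ge\frac{sDe^h}{96e^{7/2}h^4}\ge\frac{sDe^h}{3200h^4}.\qquad∎$$

*Proof of Theorem 2.* The lower bound follows from Theorem 1, since $N$ codewords lie on at most $N$ lines.

For the upper bound, put $\Gamma=\min\{1/s,D,e^h\}$, so that $De^h/\Gamma\le\Phi$. Suppose first that $h<h_0$ or $\Gamma<h^6$. Then $\Gamma=\mathcal O(h^6)$, and Lemma 2(b) gives
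$$N^*\le C_1hDe^h=\mathcal O(h^7\Phi).$$

Otherwise $s\le1/2$, so $h/2\le D\chi\le h$. Every input with $\|w(t)\|\le\nu$ satisfies (3), because
$$\frac\nu{1-\gamma}\le\frac{2\nu}\chi\le4s\le\frac4\Gamma.$$
Lemma 3 gives a tracking encoder with at most $Ch^8\Phi$ fixed codewords. Lemma 1 turns it into a time-invariant quantizer. ∎

## D Proof of Theorem 3

**Parts (i) and (ii).** We first derive the usual restricted monotonicity estimate, as in [2,3]. Let
$$y^*=\mathbf 1\otimes x^*,\qquad\mathcal L=\mathbf L\otimes I_D,\qquad\mathcal T=\mathrm{blkdiag}(T_1,\dots,T_n).$$
Write $y-y^*=\mathbf 1\otimes z+y_\perp$, with $y_\perp$ orthogonal to the consensus subspace. Put $A=\sqrt n\|z\|$ and $V=\|y_\perp\|$. Assumptions 1 and 2 give
$$
\begin{aligned}
\langle y-y^*,\mathcal T\mathcal H(y)\rangle&\ge\mu\|z\|^2-L\|z\|V-LV(A+V)\\
&\ge\frac\mu{2n}A^2-\Big(L+\frac{2nL^2}\mu\Big)V^2.
\end{aligned}
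$$
Define
$$\zeta=\frac{\lambda_2}{L+2nL^2/\mu+\mu/(2n)},\qquad\mu_0=\frac{\zeta\mu}{2n},\qquad L_0=\lambda_n+\zeta L,$$
and let $F(y)=\mathcal Ly+\zeta\mathcal T\mathcal H(y)$. Then
$$\langle y-y^*,F(y)\rangle\ge\mu_0\|y-y^*\|^2,\qquad\|F(y)\|\le L_0\|y-y^*\|.$$
For $0<\alpha\le\mu_0/L_0^2$, this implies
$$\|y-\alpha F(y)-y^*\|\le(1-\alpha\mu_0/2)\|y-y^*\|.\tag{13}$$

Set
$$\eta=\alpha\zeta,\quad g_0=1,\quad\gamma=1-\frac{\alpha\mu_0}4,\quad M_0=\frac{4\lambda_n\sqrt n}{\mu_0},\quad\nu=\alpha(L_0M_0+\lambda_n\sqrt n),$$
and suppose that $Q$ is $(\gamma,\nu)$-tracking. The stacked form of (1) is
$$y(t+1)=y(t)-\alpha F(y(t))+\alpha\mathcal L\big(y(t)-\sigma(t)\big).$$

We prove by induction that $\|y(t)-y^*\|\le M_0\gamma^t$ and that $\|w^i(t')\|\le\nu$ for all $i$ and all $t'<t$. At $t=0$ this holds because $M_0\ge\sqrt n$. If it holds at time $t$, tracking gives $\|y(t)-\sigma(t)\|\le\sqrt n\gamma^t$. Hence $\|y(t+1)-y(t)\|\le\nu\gamma^t$, and (13) gives
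$$\|y(t+1)-y^*\|\le\big((1-\alpha\mu_0/2)M_0+\alpha\lambda_n\sqrt n\big)\gamma^t=M_0\gamma^{t+1}.$$

Next we choose $\alpha$. We have $\alpha\mu_0/4\le\chi\le\alpha\mu_0/2$. Let
$$K_0=\max\{L_0M_0+\lambda_n\sqrt n+\mu_0,\ L_0^2/\mu_0\}.$$
For any $0<\bar h\le D$, the choice $\alpha=\bar h/(K_0D)$ is admissible. It gives a load of at most $\bar h$ and an exponent
$$\chi\ge\frac{\mu_0}{4K_0}\cdot\frac{\bar h}D.$$

For (ii), use Lemma 2(c) with $\bar h=c_0b$.

For (i), we may assume $C_1\ge1$. If $N\ge C_1^2e^8D$, take $\bar h=\frac14\ln(N/D)$, which lies in $[2,\sqrt D]$. Lemma 2(b) then uses at most $C_1De^{2\bar h}=C_1\sqrt{ND}\le N$ codewords. For smaller $N$, the quantity $\ln(N/D)$ is bounded, and Lemma 2(a) with $\bar h=3/8$ suffices.

**Part (iii).** We use the following counting bound. Let $2\le D_1\le N$ and $\epsilon>0$. Suppose that every point of the unit ball of $\mathbb R^{D_1}$ is within $\epsilon$ of the span of at most $T=\lfloor D_1/2\rfloor$ out of $N$ fixed vectors. Then
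$$\epsilon\ge D_1/(110N).\tag{14}$$

To prove this, assume $\epsilon<1$ and take an $\epsilon$-net of the ball of radius $2$ in each span. The union of these nets is a $2\epsilon$-net of the unit ball. Therefore
$$(2\epsilon)^{-D_1}\le\Big(\frac{5eN}{T\epsilon}\Big)^T\le\Big(\frac{10eN}{D_1\epsilon}\Big)^{D_1/2}.$$
The last step uses that $u\mapsto(a/u)^u$ increases for $u\le a/e$. Hence $\epsilon\ge D_1/(40eN)$, which implies (14).

Now consider the games $f_i(x)=\frac\mu2\|x_i-x_i^*\|^2$, where $x_1^*=0$ and $\|x^*\|\le1$. Let $P$ delete the first block, and put $D_1=(n-1)d\ge D/2$.

By (1), $Px^1(t)$ is a linear combination of the $nt$ vectors $Pq^j(t')$ with $t'<t$. For $t=\lfloor d/4\rfloor$ we have $nt\le D_1/2$. The point $Px^*$ ranges over the unit ball of $\mathbb R^{D_1}$, so (14) gives
$$M\gamma^t\ge\frac{D}{220N}.$$
Since $t\ge d/8=D/(8n)$, part (iii) follows. ∎

## E Proof of Theorem 4

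Use Lemma 3 in dimension $d$ with $\Gamma=\min\{1/\theta,d,e^h\}$. The codebook then has the stated size.

The error bound holds at $t=0$. Suppose that it holds up to time $t$. Then
$$\|x_i(t_2)-x_i(t_1)\|\le4\theta g_{t_1}\le4g_{t_1}/\Gamma\qquad(t_1\le t_2\le t).$$
Lemma 3 gives $\|\sigma_j(t)-x_j^*\|\le(1+2\theta)g_t$ for every $j$. Since $x_i^*=B_i(x^*)$, condition (4) yields
$$\|x_i(t+1)-x_i^*\|\le\theta(1+2\theta)g_t\le2\theta g_{t+1}.$$
The last step uses $\theta\le h^{-6}$ and $\chi=h/d\le h^{-5}$. ∎
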